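# Ratio Limit Theorems and a Converse to the Peeling Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the union bound over variance slices of a standardized empirical process can be reversed, with no assumption on the complexity of the class. This yields a norming constant, computed one slice at a time, for which the ratio limit theorem of Giné, Koltchinskii and Wellner holds under a weaker hypothesis. For classes of sets, and for normalization by $\sqrt{Pf}$, the iterated logarithm in their hypothesis disappears. We also obtain necessary and sufficient conditions with no restriction on the cutoff, exact almost sure upper and lower limits, and almost sure convergence under hypotheses previously known to give only the upper limit.

*Key words and phrases.* Empirical processes, ratio limit theorems, peeling, covariance inequalities, law of the iterated logarithm.

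## 1. Introduction

Let $X_1,X_2,\dots$ be independent with common law $P$, let $P_n$ be the empirical measure of the first $n$ of them, and let $\mathcal F$ be a class of measurable functions with values in $[0,1]$. Each $f\in\mathcal F$ is given a weight $\sigma_P(f)\ge \mathrm{Var}_P^{1/2}(f)$. Put $\mathcal F(r,s]=\{f\in\mathcal F: r<\sigma_P(f)\le s\}$. Our subject is the exact first order behavior of
$$\xi_n=\sup_{f\in\mathcal F(r_n,s_n]}\frac{|P_nf-Pf|}{\sigma_P(f)} .$$

Giné, Koltchinskii and Wellner [9] cut $(r_n,s_n]$ at the points $\rho_j=r_nq_n^j$, $0\le j\le l_n$, where $q_n\downarrow1$ and $\rho_{l_n}=s_n$. They set
$$\beta_n=\max_j\rho_{j-1}^{-1}\,\mathbb E\|P_n-P\|_{\mathcal F(\rho_{j-1},\rho_j]}$$
and proved that $\xi_n/\beta_n\to1$ in probability if
$$\sqrt{\frac{1\vee\log l_n}{n}}\ \vee\ \frac1{nr_n}=o(\beta_n).\tag{1.1}$$
The value of this theorem is that its norming involves only individual slices. Concentration about the global quantity $\mathbb E\xi_n$ is immediate from Talagrand's inequality, but leaves the norming undetermined (see [8, Remark 2.5]).

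The first term in (1.1), typically at least of order $\sqrt{\log\log n/n}$, is the cost of a union bound over the slices. It excludes even the empirical distribution function, whose behavior was found by Csáki [6], Eicker [7] and Jaeschke [12]. Alexander [1] obtained rates, and in some cases exact constants, for VC classes of sets. For general classes, Giné and Koltchinskii [8] refined the inequalities of [9] and bounded the order of $\xi_n$ when (1.1) fails. Later work includes two-sided bounds under entropy conditions [10] and sharper inequalities for special classes [2], [17]. We know of no exact norming in terms of slices for a general class outside the range (1.1).

The main step of this paper is a converse to the union bound (Lemma 2). It has the following consequences.

* Theorem 1 extends the theorem of [9], for every weight $\sigma_P$. If $\sigma_P(f)=\sqrt{Pf}$, or if $\sigma_P$ is the standard deviation on a class of sets, the number of slices no longer enters the hypothesis. It also disappears from the underlying exponential inequality (Lemma 3).
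* Theorem 2 removes the second term of (1.1) as well, and gives a necessary and sufficient condition.
* Theorem 3 gives exact almost sure upper and lower limits.

A separate argument (Theorem 4) shows that the $\limsup$ in [9, Theorem 2] is a limit, and answers a question raised there about regularity assumptions.

Several ingredients come from elsewhere. Our norming is the Lai–Robbins upper bound [14] for an expected maximum; the new point is that it is nearly attained. Lemma 1(i) is an empirical process counterpart of Muirhead's sprinkled decoupling inequality for Gaussian vectors [16], with an additional factor that keeps it useful for rare events. Reverse union bounds under pairwise independence appear in [3]. Applying the Efron–Stein inequality to a truncated variable is a known device [4, Section 3.6]. The choice of level in Lemma 2 is the argument of Borel's growth lemma [11].

We take $\mathcal F$ to be countable, and "the first function" with some property refers to a fixed enumeration. We write $Lx=\log(x\vee e)$, $L_2=L\circ L$ and $L_3=L\circ L_2$. A supremum over the empty set is $0$.

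## 2. Ratio limit theorems: convergence in probability

For a subclass $\mathcal G$ on which $\sigma_P>0$, let
$$Z_n(\mathcal G)=\sup_{f\in\mathcal G}\frac{|P_nf-Pf|}{\sigma_P(f)}.$$
The *slices* of $\mathcal F(r,s]$ are its intersections with the classes $\mathcal F(2^{k-1},2^k]$, $k\in\mathbb Z$. For $r>0$ and $\lambda\ge1$ define
$$H_n(x)=\sum_{\mathcal G}\mathbb P\{Z_n(\mathcal G)>x\},\qquad 
\gamma_n(r,s;\lambda)=\inf_{x\ge0}\Big\{x+\lambda\sum_{\mathcal G}\mathbb E\big(Z_n(\mathcal G)-x\big)_+\Big\},$$
where $\mathcal G$ runs over the slices. The last sum equals $\int_x^\infty H_n$. We also need
$$\kappa(r,s]=1\vee\sup_{f\in\mathcal F(r,s]}\frac{Pf\wedge(1-Pf)}{\sigma_P^2(f)} .$$
Thus $\kappa=1$ if $\sigma_P(f)=\sqrt{Pf}$, and $\kappa\le2$ for every class of indicators. Put $\gamma_n=\gamma_n(r_n,s_n;1)$ and $\kappa_n=\kappa(r_n,s_n]$.

**Theorem 1.** *Let $0<r_n<s_n$, and suppose that*
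$$\sqrt{\frac{L_2\big(\kappa_n\wedge (s_n/r_n)\big)}{n}}\ \vee\ \frac1{nr_n}=o(\gamma_n).\tag{2.1}$$
*Then $\mathbb E\xi_n/\gamma_n\to1$, and $\xi_n/\gamma_n\to1$ in probability.*

In the next theorem the cutoff is arbitrary, and may be $0$.

**Theorem 2.** *Let $0\le r_n<s_n$, and let $a_n>0$ satisfy $na_n^2/\kappa_n\to\infty$. Put $\rho=1/(na_n)$. Let $Z_{n,0}$ be the value of $Z_n$ on $\mathcal F(r_n,s_n]\cap\mathcal F(0,\rho]$, and let $Z_{n,j}$, $j\ge1$, be its value on $\mathcal F(r_n,s_n]\cap\mathcal F(2^{j-1}\rho,2^j\rho]$. Then $\xi_n/a_n\to1$ in probability if and only if, for every $\varepsilon\in(0,1)$,*
$$\sum_{j\ge0}\mathbb P\{Z_{n,j}>(1+\varepsilon)a_n\}\to0\quad\text{and}\quad\prod_{j\ge0}\mathbb P\{Z_{n,j}\le(1-\varepsilon)a_n\}\to0 .\tag{2.2}$$

**Remarks.** 1. We have $\beta_n\le q_n\mathbb E\xi_n\le q_n\gamma_n$, and $l_n\ge\log(s_n/r_n)$ for large $n$. So (1.1) implies (2.1), and comparing the two conclusions gives $\gamma_n\sim\beta_n$ in that case.

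2. For bounded $\kappa_n$, the first part of (2.1) says only that $\sqrt n\gamma_n\to\infty$. Corollary 1 shows that this cannot be weakened. For general weights the term involving $\kappa_n$ is needed (Example 2).

3. Condition (2.2) says that the maximum of *independent* copies of the $Z_{n,j}$, divided by $a_n$, tends to $1$ in probability. The proof of Theorem 2 does not use the inequality $\sigma_P^2\ge\mathrm{Var}_P$, so any positive weight, such as $Pf$, is allowed there.

We use Talagrand's inequality in the following form. If $\sigma_P>r>0$ on $\mathcal G$, $Z=Z_n(\mathcal G)$ and $\mathbb EZ\le M$, then for $t>0$
$$\mathbb P\Big\{|Z-\mathbb EZ|>\sqrt{\frac{2t(1+2M/r)}n}+\frac{3t}{nr}\Big\}\le2e^{-t}.\tag{2.3}$$
This is the upper bound of Bousquet [5] and the lower bound of Klein and Rio [13], applied to the functions $\pm r(f-Pf)/\sigma_P(f)$.

Three lemmas are needed. In the first two, $\kappa$ is any positive number such that $Pf\wedge(1-Pf)\le\kappa\sigma_P^2(f)$ for all the functions involved. We write
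$$v_r(x)=\frac{2\kappa+x/r}{n}.$$
Let $\tilde f$ be whichever of $f$ and $1-f$ has the smaller mean, so that $P\tilde f\le\kappa\sigma_P^2(f)$.

**Lemma 1.** *Let $\mathcal G\subset\mathcal F(r,s]$ with $r\ge0$, and let $Z=Z_n(\mathcal G)$. Let $0\le y<x$, $u=x-y$ and $\phi(z)=1\wedge\big((z-y)_+/u\big)$.*

*(i) Suppose that $\mathcal G$ is finite, and that $V=V(X_1,\dots,X_n)$ changes by at most $c$ when one observation is changed. Then*
$$|\mathrm{Cov}(\phi(Z),V)|\le 2c\,\frac{2\kappa s+x}{u}\,\mathbb P\{Z>y\}.$$

*(ii) If $r>0$, then*
$$\mathbb P\{Z\le y\}\,\mathbb P\{Z>x\}\le\frac{v_r(x)}{u^2}\,\mathbb P\{Z>y\}.\tag{2.4}$$
*If also $\mathbb P\{Z>y\}\le1/2$, then*
$$\mathbb P\{Z>x\}\le2\exp\Big\{-\frac{u}{3\sqrt{v_r(x)}}\Big\}\,\mathbb P\{Z>y\}.\tag{2.5}$$

*Proof.* By monotone convergence we may take $\mathcal G$ finite and nonempty in both parts. Let $Z^{(i)}$ be the value of $Z$ after $X_i$ is replaced by an independent copy $X_i'$, and let $\mathbb E'$ denote integration over the copies. Let $f$ be the first function attaining $Z$, and put
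$$D_i=\frac{|f(X_i)-f(X_i')|}{n\sigma_P(f)}.$$
Then $Z-Z^{(i)}\le D_i\le1/(n\sigma_P(f))$. Since $|f(X_i)-f(X_i')|\le\tilde f(X_i)+\tilde f(X_i')$,
$$\sum_i\mathbb E'D_i\le\frac{P_n\tilde f+P\tilde f}{\sigma_P(f)}\le Z+2\kappa\sigma_P(f).$$
For $r>0$ it follows that $\sum_i\mathbb E'D_i^2\le v_r(Z)$.

Put $R=u\vee(Z-y)$ and $\Delta_i=\phi(Z)-\phi(Z^{(i)})$. We claim that
$$(\Delta_i)_+\le 1_{\{Z>y\}}D_i/R .$$
For $Z\le x$ this follows from the Lipschitz property of $\phi$. For $Z>x$ it holds because $\phi(z)\ge(z-y)/(Z-y)$ for all $z\le Z$. Since $1/R\le1/u$ and $Z/R\le x/u$, we obtain
$$\sum_i\mathbb E(\Delta_i)_+\le\frac{2\kappa s+x}{u}\mathbb P\{Z>y\},\qquad
\sum_i\mathbb E(\Delta_i)_+^2\le\frac{v_r(x)}{u^2}\mathbb P\{Z>y\},\tag{2.6}$$
the second bound for $r>0$.

The covariance in (i) is the sum of the expected products of the martingale differences of $\phi(Z)$ and $V$. The differences of $V$ are bounded by $c$. The $i$-th difference of $\phi(Z)$ is $\mathbb E(\Delta_i\mid X_1,\dots,X_i)$, whose mean absolute value is at most $\mathbb E|\Delta_i|=2\mathbb E(\Delta_i)_+$. This proves (i).

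By the Efron–Stein inequality [4, Theorem 3.1], $\mathrm{Var}\,\phi(Z)$ is at most the second sum in (2.6). The variance is at least $\mathbb P\{\phi(Z)=0\}\mathbb P\{\phi(Z)=1\}$, which gives (2.4).

If $\mathbb P\{Z>y\}\le1/2$, then (2.4) shows that the tail of $Z$ is at least halved across each subinterval of $[y,x]$ of length $2\sqrt{v_r(x)}$. Since $(\log2)/2>1/3$, (2.5) follows. $\square$

The next lemma is the converse to the union bound $\mathbb P\{\xi>x\}\le H(x)$.

**Lemma 2.** *Let $\rho>0$, $\mathcal G_0\subset\mathcal F(0,\rho]$ and $\mathcal G_j\subset\mathcal F(2^{j-1}\rho,2^j\rho]$ for $1\le j\le l$. Put $Z_j=Z_n(\mathcal G_j)$, $\xi=\max_jZ_j$ and $H(x)=\sum_j\mathbb P\{Z_j>x\}$. Then, for $0<u\le x$,*
$$\mathbb P\{\xi\le x-u\}\le\exp\Big\{-\frac{H(x)}{36\big(\Lambda+\sqrt{H(x)}\big)}\Big\},\qquad\text{where }\Lambda=L\Big(\frac{v_\rho(x)}{u^2}\Big).$$

*Proof.* We may assume that the classes are finite and that $H(x)>0$. We first show that, for every integer $m\ge1$,
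$$\mathbb P\{\xi\le x-u\}\le e^{-H(x)/m}+2^{3-m}\,\frac{v_\rho(x)}{u^2}\,H(x-u).\tag{2.7}$$
Choose a residue class $I$ modulo $m$ with $\sum_{j\in I}\mathbb P\{Z_j>x\}\ge H(x)/m$. Take $\phi$ as in Lemma 1 with $y=x-u$, and for $j\in I$ put
$$V_j=\prod_{k\in I,\ k>j}(1-\phi(Z_k)).$$
Changing one observation changes $V_j$ by at most
$$\sum_{k\ge j+m}\frac1{un2^{k-1}\rho}=\frac{2^{2-j-m}}{un\rho}.$$
Lemma 1(i), with $s=2^j\rho$, therefore gives
$$|\mathrm{Cov}(\phi(Z_j),V_j)|\le2^{3-m}\frac{v_\rho(x)}{u^2}\,\mathbb P\{Z_j>x-u\}.$$
Removing the factors one at a time, in increasing order of $j$, we get
$$\mathbb P\{\xi\le x-u\}\le\mathbb E\prod_{j\in I}(1-\phi(Z_j))\le\prod_{j\in I}(1-\mathbb E\phi(Z_j))+\sum_{j\in I}|\mathrm{Cov}(\phi(Z_j),V_j)|.$$
Since $\mathbb E\phi(Z_j)\ge\mathbb P\{Z_j>x\}$, this proves (2.7).

The quantity $H(x-u)$ may be much larger than $H(x)$, so we look for a better level. Let $x_k=x-u+2^{-k}u$ for $k\ge0$. Since $H$ is bounded, there is a first $k$ with $H(x_{k+1})\le2H(x_k)$. For this $k$ we have $h:=H(x_k)\ge2^kH(x)$. Apply (2.7) with $x_k$ and $2^{-k-1}u$ in place of $x$ and $u$:
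$$\mathbb P\{\xi\le x-u\}\le e^{-h/m}+2^{6+2k-m}e^{\Lambda}h .$$

Take $m=\lceil17(k+\Lambda+\sqrt h)\rceil$ and put $z=h/m\le\sqrt h$. Because $\Lambda\ge1$, we have $2^{7+2k}e^{\Lambda+z}\le2^{m/2}$ and $m\le2^{m/2}$. So the second term above is at most $ze^{-z}/2$, and
$$\mathbb P\{\xi\le x-u\}\le(1+z/2)e^{-z}\le e^{-z/2}.$$
Finally, using $k+\Lambda\le2^k\Lambda$,
$$\frac1z\le18\Big(\frac{k+\Lambda}{h}+\frac1{\sqrt h}\Big)\le18\,\frac{\Lambda+\sqrt{H(x)}}{H(x)} .\qquad\square$$

For $r>0$, Lemma 2 applies to the slices of $\mathcal F(r,s]$, with $\rho$ the power of $2$ in $(r,2r]$. Then $v_\rho\le v_r$.

**Lemma 3.** *Let $0<r<s$, $\xi=Z_n(\mathcal F(r,s])$, $M=\mathbb E\xi$, $\kappa=\kappa(r,s]$ and $\gamma=\gamma_n(r,s;1)$. Put*
$$w=\sqrt{\frac{L_2(\kappa\wedge(s/r))}{n}},\qquad d=\sqrt{\frac{1+M/r}{n}}+\frac1{nr}.$$
*There is a universal constant $C$ such that $M\le\gamma\le M+C(w+d)$ and, for $t\ge1$,*
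$$\mathbb P\Big\{|\xi-\gamma|>C\Big(w+\sqrt{\frac{t(1+\gamma/r)}n}+\frac t{nr}\Big)\Big\}\le2e^{-t}.$$

*Proof.* Number the dyadic intervals that meet $(r,s]$ in increasing order. Let $\mathcal G_0,\dots,\mathcal G_{l-1}$ be the corresponding slices, and put $Z_j=Z_n(\mathcal G_j)$. Then $l\le\log_2(s/r)+2$, and $\sigma_P>2^{j-1}r$ on $\mathcal G_j$. The inequality $\xi\le x+\sum_j(Z_j-x)_+$ gives $M\le\gamma$.

Put $J=l\wedge\lceil L\kappa\rceil$, so that $\log(J+1)\le Cnw^2$. Let $0\le j\le J$, and let $\mathcal G\subset\mathcal F(r,s]$ be any class on which $\sigma_P>2^{j-1}r$. Apply (2.3) to $\mathcal G$ with $t+2\log(j+1)$ in place of $t$. Since $2^{-j}\log(j+1)$ is bounded, there is a universal $C_1\ge1$ such that, for $t\ge1$,
$$\mathbb P\{Z_n(\mathcal G)>M+u_t\}\le\frac{2e^{-t}}{(j+1)^2},\qquad u_t:=C_1(w+td).\tag{2.8}$$
In particular, $\sum_{j<J}\mathbb P\{Z_j>M+u_t\}\le4e^{-t}$.

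If any slices remain, then $J=\lceil L\kappa\rceil$. Apply Lemma 2 to these slices, with $x=M+2u_t$ and $u=u_t$. Since $u_t\ge d$, we have $v_r(x)/u_t^2\le2\kappa+2\le4\kappa$, and hence $\Lambda\le3J$. Put $h=\sum_{j\ge J}\mathbb P\{Z_j>x\}$. Using (2.8) with $j=J$ for the union of these slices, we get
$$1-\frac{2e^{-t}}{(J+1)^2}\le\exp\Big\{-\frac h{36(3J+\sqrt h)}\Big\}.$$
Thus $h\le Ce^{-t}(1+\sqrt h)$, which implies $h\le C'e^{-t}$.

We have shown that $H_n(M+2u_t)\le Ce^{-t}$ for all $t\ge1$. Taking $x=M+2u_1$ in the definition of $\gamma$ and integrating gives $\gamma\le M+C(w+d)$. The probability bound now follows from (2.3) applied to $\xi$. $\square$

*Proof of Theorem 1.* Under (2.1), the quantities $w$, $\sqrt{(1+\gamma_n/r_n)/n}$ and $1/(nr_n)$ are all $o(\gamma_n)$. Apply Lemma 3. $\square$

*Proof of Theorem 2.* Write $a=a_n$, $Z_j=Z_{n,j}$ and $\theta=\kappa_n/(na^2)\to0$. For $x\le2a$ and large $n$ we have $v_\rho(x)\le3a^2$. So $\Lambda$ in Lemma 2 stays bounded when $u$ is a fixed multiple of $a$. By that lemma and the union bound, the first condition in (2.2) holds for all $\varepsilon$ if and only if $\mathbb P\{\xi_n>(1+\varepsilon)a\}\to0$ for all $\varepsilon$.

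Suppose next that $\mathbb P\{\xi_n\le(1-2\varepsilon)a\}\ge c>0$ along a subsequence. Then each probability $\mathbb P\{Z_j>(1-\varepsilon)a\}$ is at most $1-c$, and their sum is bounded by Lemma 2. So the product in (2.2) does not tend to $0$. This completes the proof of sufficiency.

It remains to prove that the second condition is necessary. Let $\varepsilon<1/3$ and $p_j=\mathbb P\{Z_j>(1-3\varepsilon)a\}$, and suppose that $\prod_j(1-p_j)\ge c>0$ along a subsequence. We show that, along it,
$$\mathbb P\{\xi_n\le(1-\varepsilon)a\}\ge c-o(1).\tag{2.9}$$
Choose integers $J=J_n\to\infty$ with $2^J\theta\to0$ and $J\le Ln$. We have $1-p_j\ge c$ and $\sum_jp_j\le\log(1/c)$, so (2.4) gives
$$\sum_{j>J}\mathbb P\{Z_j>(1-\varepsilon)a\}\le\frac{2\theta+2^{-J}}{4\varepsilon^2c}\log\frac1c\to0.\tag{2.10}$$

For $j\le J$ define
$$W_j(k)=\sup_f\frac1{n\sigma_P(f)}\sum_{i\le k}\tilde f(X_i),$$
the supremum being over the class that defines $Z_j$. On this class $P\tilde f/\sigma_P(f)\le\kappa_n2^J\rho=2^J\theta a$. Hence $W_j(n)$ and $Z_j$ are within $o(a)$ of each other, uniformly in $j\le J$.

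Put $b=(1-2\varepsilon)a$ and $n'=\lfloor n+2n^{2/3}\rfloor$. On the event $\{W_j(n')>b\}$, take the first $f$ with $\sum_{i\le n'}\tilde f(X_i)>bn\sigma_P(f)$. This choice is symmetric in $X_1,\dots,X_{n'}$. So the fraction of the sum contributed by the indices $i>n$ has conditional mean $(n'-n)/n'\le2n^{-1/3}$. If that fraction is at most $n^{-1/6}$ and $n$ is large, then $Z_j>(1-3\varepsilon)a$. By Markov's inequality,
$$\mathbb P\{W_j(n')>b\}\le p_j+2n^{-1/6}.$$

Let $N$ be an independent Poisson variable with mean $n+n^{2/3}$. By Chebyshev's inequality, $\mathbb P\{N\notin[n,n']\}=O(n^{-1/3})$. The events $\{W_j(N)\le b\}$ are decreasing events of the Poisson process $\sum_{i\le N}\delta_{X_i}$. Such events are positively correlated, by the Harris–FKG inequality [15, Theorem 20.4]. Therefore
$$\mathbb P\Big\{\max_{j\le J}W_j(N)\le b\Big\}\ge\prod_{j\le J}\mathbb P\{W_j(N)\le b\}\ge c-O(Jn^{-1/6}).$$
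If this event occurs and $N\ge n$, then $Z_j\le(1-\varepsilon)a$ for all $j\le J$. Together with (2.10), this proves (2.9). $\square$

## 3. Ratio limit theorems: almost sure behavior

The norming for the upper limit is the same functional with $\lambda=Ln$:
$$\bar\gamma_n=\gamma_n(r_n,s_n;Ln).$$
Let $\mu_n$ be the largest value of $\mathbb EZ_n(\mathcal G)$ over the slices $\mathcal G$ of $\mathcal F(r_n,s_n]$.

**Theorem 3.** *Suppose that $s_n\equiv1$, that $\kappa(0,1]<\infty$, and that $r_n$ is nonincreasing with $r_n\ge n^{-A}$ for some $A$ and all large $n$. Put*
$$\tau_n=\frac{L_3n}{\sqrt n}\vee\frac{(L_3n)^2}{nr_n}.$$

*(i) If $\tau_n=o(\bar\gamma_n)$, then $\limsup_n\xi_n/\bar\gamma_n=1$ a.s.*

*(ii) If $\tau_n=o(\gamma_n)$ and $\limsup_n\mu_n/\gamma_n<1$, then $\liminf_n\xi_n/\gamma_n=1$ a.s.*

The next theorem allows every weight and requires no monotonicity.

**Theorem 4.** *Let $0<r_n<s_n$ and*
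$$\ell_n=Ln\wedge L\Big(\frac{L(n/r_n)}{1-r_n/s_n}\Big).$$
*If (2.1) holds and*
$$\sqrt{\frac{\ell_n}n}\vee\frac{\ell_n}{nr_n}=o(\gamma_n),$$
*then $\xi_n/\gamma_n\to1$ a.s.*

**Remarks.** 1. Since $\ell_n\le Ln$, Theorem 4 covers [9, Theorem 3].

2. If $r_n\ge n^{-A}$ and $s_n/r_n$ is bounded away from $1$, then $\ell_n=L_2n+O(1)$. This is the case under the hypotheses of [9, Theorem 2], where $s_n\equiv1$, $r_n$ and $\beta_n/\sqrt n$ are nonincreasing, and $nr_n\beta_n\to\infty$. So the conclusion $\limsup\xi_n/\beta_n=1$ of that theorem improves to $\lim\xi_n/\beta_n=1$.

3. Remark 5 of [9] asks whether the monotonicity and continuity assumptions on $r_n$, $s_n$ and $\beta_n$ made there are needed. Theorem 4 shows that they are not, provided $r_n\ge n^{-A}$ and $s_n/r_n$ is bounded away from $1$. Example 4 shows that some restriction must remain.

We collect some tools for the proofs. Write $S_nf=n(P_nf-Pf)/\sigma_P(f)$; this is a random walk whose steps have variance at most $1$. For independent centered variables $Y_i$ with $|Y_i|\le1$ and total variance at most $V$, the maximal form of Bennett's inequality gives
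$$\mathbb P\Big\{\max_k\Big|\sum_{i\le k}Y_i\Big|>z\Big\}\le2\exp\Big\{-\frac z2\log\Big(1+\frac zV\Big)\Big\}.\tag{3.1}$$

For fixed $\mathcal G$, the sequence $nZ_n(\mathcal G)$ is a submartingale and $Z_n(\mathcal G)$ is a reverse submartingale. By Jensen's inequality, $\gamma_n(r,s;\lambda)$ is therefore nonincreasing in $n$, while $n\gamma_n(r,s;\lambda)$ is nondecreasing in $n$. Both increase with $\lambda$ and with $1/r$.

Finally, if $H_n(y)\le1/2$, we may sum (2.5) over the slices and integrate, which gives
$$\int_y^\infty H_n\le C\Big(\sqrt{v_r(y)}+\frac1{nr}\Big)H_n(y).\tag{3.2}$$
The infimum defining $\gamma=\gamma_n(r,s;\lambda)$ is attained at $y^*=\min\{y\ge0:H_n(y)\le1/\lambda\}$. So for $\lambda\ge2$,
$$y^*\le\gamma\le y^*+C\Big(\sqrt{v_r(\gamma)}+\frac1{nr}\Big).\tag{3.3}$$

*Proof of Theorem 3.* Fix a small $\varepsilon>0$; all estimates are for large $n$. We use repeatedly that if $\tau_n=o(g_n)$, then
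$$\sqrt{v_{r_n}(2g_n)}+\frac1{nr_n}=o\Big(\frac{g_n}{L_3n}\Big).\tag{3.4}$$

*The upper bound in (i).* By (3.3), $H_n(\bar\gamma_n)\le1/Ln$. Then (2.5), (3.2) and (3.4) give
$$\mathbb E\big(\xi_n-(1+\varepsilon)\bar\gamma_n\big)_+\le\int_{(1+\varepsilon)\bar\gamma_n}^\infty H_n\le\frac{\bar\gamma_n}{Ln\,(L_2n)^2}.$$
The sequence $b_n=n\bar\gamma_n$ increases to infinity, and $b_n\le n/r_n\le n^{A+1}$. Let $n_k$ be the largest $n$ with $(1+\varepsilon)^k\le b_n<(1+\varepsilon)^{k+1}$, when there is one. Then $Ln_k\ge ck$ for some $c>0$. Since $n\xi_n$ is a submartingale, Doob's inequality gives
$$\mathbb P\Big\{\max_{n\le n_k}n\xi_n>(1+2\varepsilon)b_{n_k}\Big\}\le\frac1{\varepsilon\,Ln_k\,(L_2n_k)^2}.$$
This is summable in $k$. Hence $\limsup\xi_n/\bar\gamma_n\le(1+\varepsilon)(1+2\varepsilon)$ a.s.

*The lower bound in (i).* Now let $n_k=D^k$ for an integer $D\ge2$, and put $m=n_k-n_{k-1}$. Consider the class $\mathcal F(r_{n_k},1]$ with sample size $m$. We have $\gamma_m(r_{n_k},1;Ln_k)\ge\bar\gamma_{n_k}$ and $m\ge n_k/2$. So (3.3) and (3.4) show that, for this class,
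$$H_m\big((1-\varepsilon)\bar\gamma_{n_k}\big)>1/Ln_k.$$
Let $B_k$ be the event that some $f$ in this class satisfies
$$|S_{n_k}f-S_{n_{k-1}}f|>(1-2\varepsilon)(1-1/D)b_{n_k}.$$
Lemma 2, in which $\Lambda=1$, gives $\mathbb P(B_k)\ge c/k$. The $B_k$ are independent, so infinitely many of them occur a.s.

On $B_k$, let $f_k$ be the first such function, and put $B_k'=B_k\cap\{|S_{n_{k-1}}f_k|\le\varepsilon b_{n_k}\}$. Consider the event that $B_k$ is the last of $B_{k_0},\dots,B_{k_1}$ to occur. Both this event and $f_k$ depend only on the $X_i$ with $i>n_{k-1}$. Chebyshev's inequality, applied conditionally on these variables, gives
$$\mathbb P\Big(\bigcup_{k=k_0}^{k_1}B_k'\Big)\ge\Big(1-\sup_{k\ge k_0}\frac1{\varepsilon^2n_k\bar\gamma_{n_k}^2}\Big)\,\mathbb P\Big(\bigcup_{k=k_0}^{k_1}B_k\Big).$$
Letting $k_1\to\infty$ and then $k_0\to\infty$, we see that infinitely many $B_k'$ occur a.s. On $B_k'$ we have $\xi_{n_k}/\bar\gamma_{n_k}\ge(1-2\varepsilon)(1-1/D)-\varepsilon$. Let $\varepsilon\to0$ and $D\to\infty$ to finish the proof of (i).

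*Part (ii).* Theorem 1 gives $\liminf\xi_n/\gamma_n\le1$ a.s. It also gives $H_n((1-\varepsilon)\gamma_n)\ge1/2$.

Take $\varepsilon$ so small that $\mu_n\le(1-3\varepsilon)\gamma_n$. By (2.3), the supremum over any one slice exceeds $(1-2\varepsilon)\gamma_n$ with probability at most $1/2$. So we can sum (2.5) over the slices with $y=(1-2\varepsilon)\gamma_n$ and $x=(1-\varepsilon)\gamma_n$. By (3.4), this yields $H_n((1-2\varepsilon)\gamma_n)\ge(L_2n)^4$. Lemma 2 now gives
$$\mathbb P\{\xi_n\le(1-3\varepsilon)\gamma_n\}\le e^{-(L_2n)^2/72}\le(Ln)^{-4}.\tag{3.5}$$

Starting from a large $N_1$, let $N_{k+1}$ be the first $n>N_k$ such that
$$n>N_k(1+1/LN_k)\quad\text{or}\quad n\gamma_n>(1+\varepsilon)N_k\gamma_{N_k}.$$
The sequence $n\gamma_n$ is nondecreasing and at most $n^{A+1}$. Hence $k=O((LN_k)^2)$, and $\sum_k(LN_k)^{-4}<\infty$.

Let $N=N_k$. Outside the event in (3.5) for $n=N$, take the first $f\in\mathcal F(r_N,1]$ with $|S_Nf|>(1-3\varepsilon)N\gamma_N$. The number $z=\varepsilon N\gamma_N\sigma_P(f)$ satisfies $z\ge8$ and $z^2\ge N\sigma_P^2(f)$. Apply (3.1) with $V=z^2/LN$, conditionally on $X_1,\dots,X_N$. The probability that $|S_nf-S_Nf|>\varepsilon N\gamma_N$ for some $n\in[N,N_{k+1})$ is then at most
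$$2\exp\Big\{-\frac z2\log\Big(1+\frac{LN}z\Big)\Big\}\le2\Big(1+\frac{LN}8\Big)^{-4},$$
because $z\log(1+LN/z)$ increases with $z$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $n\in[N_k,N_{k+1})$,
$$n\xi_n\ge(1-4\varepsilon)N_k\gamma_{N_k}\ge\frac{1-4\varepsilon}{1+\varepsilon}\,n\gamma_n.\qquad\square$$

*Proof of Theorem 4.* By Theorem 1 we may replace $\gamma_n$ by $M_n=\mathbb E\xi_n$. Along those $n$ for which $\ell_n=Ln$, the result follows from (2.3) with $t=2Ln$ and the Borel–Cantelli lemma.

For any other large $n$, put $t=\lceil\ell_n\rceil$. Then $L(n/r_n)\le e^t$ and $\log(s_n/r_n)\ge1-r_n/s_n\ge e^{-t}$. So if $i=\lceil e^t\log r_n\rceil$, the point $p=\exp(ie^{-t})$ lies in $[r_n,s_n]$. Since $n^{-1/2}\le M_n\le1/r_n$, the numbers $\log n$, $|\log r_n|$ and $|\log M_n|$ are at most $2e^t$.

Fix a small $\varepsilon>0$, and group these integers $n$ according to the value of
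$$\big(t,\ i,\ \lfloor\log_{1+\varepsilon}n\rfloor,\ \lfloor\log_{1+\varepsilon}M_n\rfloor\big).$$
Every group is finite, and at most $C_\varepsilon e^{4t}$ groups have a given $t$. It suffices to show that, for each group $I$, with probability at least $1-Ce^{-5t}$,
$$\frac{1-4\varepsilon}{(1+\varepsilon)^2}\le\frac{\xi_n}{M_n}\le(1+\varepsilon)(1+3\varepsilon)\quad\text{for all }n\in I.\tag{3.6}$$

Let $N=\min I$, $N'=\max I$, $M=\min_IM_n$ and $r=\min_Ir_n$. The hypothesis gives $\sqrt{t/N}\vee t/(Nr)=o(M)$ as $N\to\infty$, uniformly over the groups. Let $m\in\{N,N'\}$, and let $\mathcal G\subset\mathcal F(r_n,s_n]$ for some $n\in I$. Then $\mathbb EZ_m(\mathcal G)\le(1+\varepsilon)^2M$. After discarding finitely many groups, (2.3) gives
$$\mathbb E|Z_m(\mathcal G)-\mathbb EZ_m(\mathcal G)|\le\varepsilon M,\qquad\mathbb P\{|Z_m(\mathcal G)-\mathbb EZ_m(\mathcal G)|\ge\varepsilon M\}\le2e^{-5t}.\tag{3.7}$$

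All the intervals $[r_n,s_n]$, $n\in I$, contain $p$. So the union $\mathcal U$ of the classes $\mathcal F(r_n,s_n]$, $n\in I$, is the union of two of them. On each of the two, $\mathbb EZ_{N'}\le(1+\varepsilon)M$. By (3.7),
$$\mathbb P\{Z_{N'}(\mathcal U)>(1+2\varepsilon)M\}\le4e^{-5t}.$$
We also have the Ottaviani type inequality
$$\mathbb P\Big\{\max_{n\le N'}nZ_n(\mathcal U)>z+\sqrt{2N'}\Big\}\le2\,\mathbb P\{N'Z_{N'}(\mathcal U)>z\}.$$
To see this, stop at the first crossing, take the first function that crosses, and apply Chebyshev's inequality to the remaining increment of its walk. The last two displays give the upper bound in (3.6).

For the lower bound, split each class into $\mathcal F(r_n,p]$ and $\mathcal F(p,s_n]$. We have $\mathbb EZ_N(\mathcal F(r_n,s_n])\ge M_n\ge M$. By the first part of (3.7), one of the two parts therefore has $\mathbb EZ_N\ge(1-2\varepsilon)M$; call such a part heavy. The lower parts are nested, and so are the upper parts. Hence there are at most two heavy parts such that every $\mathcal F(r_n,s_n]$, $n\in I$, contains one of them.

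By (3.7), outside an event of probability $4e^{-5t}$, each of these heavy parts contains a first function $f$ with $|S_Nf|>(1-3\varepsilon)NM$. Conditionally on $X_1,\dots,X_N$, (3.1) shows that
$$\max_{N\le n\le N'}|S_nf-S_Nf|\le\varepsilon NM$$
with probability at least $1-2e^{-5t}$. On these events $n\xi_n\ge(1-4\varepsilon)NM$ for all $n\in I$, which gives the lower bound in (3.6). $\square$

## 4. Ratio limit theorems for arbitrary classes of sets and functions

For the usual weights and cutoffs, the hypotheses above hold without any assumption on the complexity of the class.

**Corollary 1.** *Let $\mathcal F$ be a class of indicators and let $\sigma_P$ be the standard deviation. Suppose that $\liminf nr_n^2>0$ and that $\mathcal F(r_n,s_n]$ is nonempty for large $n$. The following are equivalent:*

*(a) $\xi_n/a_n\to1$ in probability for some constants $a_n$;*

*(b) $\sqrt n\gamma_n\to\infty$;*

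*(c) $\xi_n/\gamma_n\to1$ in probability.*

*They all hold if $s_n\equiv1$, $r_n\to0$ and $\sigma_P$ takes arbitrarily small positive values on $\mathcal F$.*

*Proof.* Theorem 1 shows that (b) implies (c), and (c) clearly implies (a).

Assume (a), and choose $f_n\in\mathcal F(r_n,s_n]$. The binomial variables $nP_nf_n$ have variances bounded away from $0$. So every limit law of their standardizations is normal or, up to sign, standardized Poisson. These laws have unbounded support, which forces $\sqrt na_n\to\infty$. Since $\gamma_n\ge\mathbb E\xi_n\ge(1-o(1))a_n$, we obtain (b).

For the last assertion, choose one function from each of $k$ different slices, and let $g$ be standard normal. The central limit theorem gives $\liminf_nH_n(x/\sqrt n)\ge k\,\mathbb P\{|g|>x\}$. This exceeds $1$ for large $k$, and then $\gamma_n\ge x/\sqrt n$ for large $n$. As $x$ is arbitrary, (b) holds. $\square$

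**Corollary 2.** *Suppose that $\sigma_P(f)=\sqrt{Pf}$, or that $\mathcal F$ is a class of indicators and $\sigma_P$ is the standard deviation. Let $s_n\equiv1$, $r_n\downarrow0$ and $\liminf nr_n^2>0$. If some $f\in\mathcal F$ is not a.s. constant, then*
$$\limsup_{n\to\infty}\xi_n/\bar\gamma_n=1\quad\text{a.s.}$$

*Proof.* Put $\delta=\mathrm{Var}_P^{1/2}(f)/\sigma_P(f)$. By the Berry–Esseen theorem, $H_n(\delta\sqrt{L_2n/n})>1/Ln$ for large $n$. Hence $\bar\gamma_n\ge\delta\sqrt{L_2n/n}$. Since $\tau_n=O((L_3n)^2/\sqrt n)$, Theorem 3(i) applies. $\square$

The first example below computes the normings. The other three concern the sharpness of the theorems.

**Example 1.** Let $\mathcal F$ be a class of indicators, with $\sigma_P$ the standard deviation, $r_n=n^{-1/4}$ and $s_n=1$. Suppose that $\mathcal F(2^{-k-1},2^{-k}]$ is nonempty for all large $k$ and that $\mu_n=o(\sqrt{L_2n/n})$. Inequality (2.3) and the Berry–Esseen theorem give
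$$H_n\big(x\sqrt{L_2n/n}\big)=(Ln)^{1-x^2/2+o(1)},\qquad x>0.$$
By Lemma 2 and the union bound, $\sqrt{n/L_2n}\,\xi_n\to\sqrt2$ in probability. So $\gamma_n\sim\sqrt{2L_2n/n}$ by Corollary 1, while (3.3) gives $\bar\gamma_n\sim2\sqrt{L_2n/n}$. By Theorem 3, the almost sure lower and upper limits of $\sqrt{n/L_2n}\,\xi_n$ are $\sqrt2$ and $2$.

**Example 2.** Let $P(A)=1/2$ and $\mathcal F=\{2^{-k}1_A:k\ge0\}$, with $\sigma_P$ the standard deviation, $r_n=n^{-1/2}$ and $s_n=1$. All nonempty slices have the same supremum, so $\xi_n=O_P(n^{-1/2})$. On the other hand, $\kappa_n\asymp\sqrt n$, and the Hoeffding and Berry–Esseen bounds give $\gamma_n\asymp\sqrt{L_2n/n}$. Thus the first term in (2.1) is $O(\gamma_n)$ and the second is $o(\gamma_n)$, but $\xi_n/\gamma_n\to0$ in probability.

**Example 3.** The asymptotic values of the expected suprema over the slices do not determine the norming. Take $\sigma_P(f)=\sqrt{Pf}$, $r_n=n^{-1/4}$ and $s_n=n^{-1/8}$. For $k\ge1$ let $P(A_k)=4^{-k}$, and let $B_k,B_k'$ be disjoint sets of probability $2\cdot4^{-k}$. Compare
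$$\mathcal F_1=\{1_{A_k}:k\ge1\}\quad\text{and}\quad\mathcal F_2=\{\tfrac121_{B_k},\tfrac121_{B_k'}:k\ge1\}.$$
The weights take the same values $2^{-k}$ on both classes. Let $g,g'$ be independent standard normal variables. On a nonempty slice, $\sqrt nZ_n$ is asymptotically distributed as $|g|$ for $\mathcal F_1$ and as $(|g|\vee|g'|)/\sqrt2$ for $\mathcal F_2$. In both cases $\sqrt n\,\mathbb EZ_n\to\sqrt{2/\pi}$, uniformly over these slices. Yet the Berry–Esseen theorem, Lemma 2 and the union bound show that $\sqrt{n/L_2n}\,\xi_n$ tends in probability to $\sqrt2$ for $\mathcal F_1$ and to $1$ for $\mathcal F_2$.

**Example 4.** In Theorem 4, $\ell_n$ cannot always be replaced by $L_2n$. Let $f_{n,k}$, for $n\ge1$ and $1\le k\le\exp((L_2n)^2)$, be indicators of mutually independent events of probability $1/2$. Set $\sigma_P(f_{n,k})=s_n=\frac12+\frac1{2n}$ and $r_n=s_{n+1}$. There is only one slice, and $\gamma_n=\mathbb E\xi_n\asymp L_2n/\sqrt n$. So the hypotheses hold with $L_2n$ in place of $\ell_n$. However, the events $\{|P_nf_{n,1}-\frac12|>\frac12\sqrt{Ln/n}\}$ are independent and have probabilities $n^{-1/2+o(1)}$. Hence $\limsup\xi_n/\gamma_n=\infty$ a.s.
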